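# Exponential lower bounds for semidefinite formulations of convex-concave min-max control with input constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **Closed loop min-max control problems with bounded inputs, bounded disturbances and an $\mathcal H_\infty$ cost can be solved by active set methods if every stage of the dynamic program is strictly convex-concave. We show that this assumption does not lead to a compact convex program. Problems are constructed that satisfy it at every state, but for which any semidefinite program that is affine in the initial state and returns the optimal cost has exponential size. For time-varying data of fixed dimensions the size is exponential in the horizon. For time-invariant data with the Riccati terminal weight it is exponential in the plant dimension, even at a fixed horizon. The bounds cover quadratic programs that are jointly convex in the state and the decision variables, and they allow exponentially small errors in the cost.**

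Keywords: **Robust control, min-max optimization, dynamic programming, extension complexity.**

## I. INTRODUCTION

A robust receding horizon controller solves a worst-case optimal control problem at every sampling instant. The usual approach is to write this problem as one convex program in which the measured state is a parameter. It is therefore useful to know how large such a program must be.

Min-max control of sampled linear systems goes back to [1]. In [2], [3], optimization over arbitrary feedback policies was reduced to a single convex program, of size exponential in the horizon, by enumerating disturbance scenarios. The programs of [4], [5], [6] have polynomial size, but they restrict the policies.

Another route is available if the cost is of $\mathcal H_\infty$ type and each stage of the dynamic program is strictly concave in the disturbance. The optimal cost is then convex and piecewise quadratic [7]. Buerger, Cannon and Kouvaritakis [8] (see also [9]) solve this problem by an active set method with work per iteration linear in the horizon. They remark, without proof, that one quadratic program (QP) cannot do the same job. This leaves open whether their concavity assumption is itself enough to yield a small convex program, which would make a special solver unnecessary.

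The size of convex programs is studied in the theory of extended formulations [10]. Superpolynomial and exponential semidefinite lower bounds are known for NP-hard problems [11], [12], and have recently been obtained for matching and other tractable problems [13], [14]. These results concern combinatorial problems of growing dimension. In fixed dimension, Scheiderer [15] found convex semialgebraic sets with no exact semidefinite representation (see also [16]). None of these results applies directly here. Concavity excludes the usual encoding of a combinatorial search in the disturbance, and a convex piecewise quadratic cost on a box always has a finite representation.

This paper gives unconditional exponential lower bounds under the concavity assumption of [8], for semidefinite programs that are affine in the state and return the optimal cost (Theorem 11). With time-varying data, one control input and fixed state and disturbance dimensions, the worst-case size on a box of initial states is $2^{\Theta(N)}$ for horizon $N$. In the time-invariant setting of [8], the size can be exponential in the plant dimension at a fixed horizon.

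The main step is a realization result (Theorem 7). It approximates the conjugate of a smooth convex semialgebraic function to within $O(2^{-m})$ using $O(m)$ saturating variables, while keeping every stage strictly concave. We apply it to a function for which a quantitative form of Scheiderer's argument holds.

## II. PROBLEM STATEMENT

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k \tag{1}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathcal U\subset\mathbb R^{n_u}$ and $w_k\in\mathcal W\subset\mathbb R^{n_w}$. The sets $\mathcal U,\mathcal W$ are boxes with nonempty interiors, centred at the origin. For $k=0,\dots,N-1$, let

$$J_k^*(x)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}J_k(x,u,w),\qquad J_N^*(x)=\tfrac12\|x\|_P^2, \tag{2a}$$

$$J_k(x,u,w)=\tfrac12\big(\|x\|_{Q_k}^2+\|u\|_R^2-\gamma^2\|w\|^2\big)+J_{k+1}^*(A_kx+B_ku+D_kw), \tag{2b}$$

where $Q_k,P\succeq0$ and $R\succ0$. Unmarked norms are Euclidean (Frobenius for matrices).

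We call (2) *time-invariant* if $A_k,B_k,D_k,Q_k$ do not depend on $k$ and $J_N^*$ is the infinite horizon optimal cost without constraints. This is the setting of [8]. Otherwise we call it *time-varying*. In both cases each $J_k^*$ is convex, so $J_k$ is strictly convex in $u$.

*Definition 1:* Problem (2) is *stagewise convex-concave* if $J_k(x,u,\cdot)$ is strictly concave on $\mathcal W$ for all $k$, all $x\in\mathbb R^{n_x}$ and all $u\in\mathcal U$.

*Definition 2:* A *formulation of size $r$* of a function $F$ on a set $\mathcal X$ is an affine map $\mathcal L$ into the symmetric $r\times r$ matrices such that

$$F(x)=\inf_{t,z}\{t:\mathcal L(x,t,z)\succeq0\}\quad\text{for all }x\in\mathcal X .$$

The dimension of $z$ is unrestricted, and $\mathcal L$ may depend on the problem data in any way. By Schur complements, a QP that is jointly convex in $x$ and its decision variables gives a formulation of size polynomial in its dimensions. The same holds for jointly convex quadratically constrained programs and for second-order cone programs.

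*Remark 1:* Suppose that $\gamma$ is so large that the total cost is strictly concave in the whole disturbance sequence. The open loop min-max and max-min values are then equal, and $J_0^*$ lies between them. Dualizing the maximization gives a jointly convex QP of polynomial size. The question is therefore whether stagewise concavity can replace joint concavity.

*Remark 2:* In a stagewise convex-concave problem the first-order conditions determine a unique trajectory. For each of the $3^{N(n_u+n_w)}$ active sets these conditions are linear. They define a polyhedron of initial states, with $O(N(n_u+n_w))$ inequalities, on which $J_0^*$ is quadratic [7], [8]. The full-dimensional polyhedra cover the state space, and their quadratics are convex. Over a box, the epigraph of $J_0^*$ is the convex hull of the corresponding pieces. The standard convex hull construction [17] thus gives a formulation of size $2^{O(N)}$ when the dimensions are fixed.

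## III. REALIZATION OF CONVEX FUNCTIONS AS OPTIMAL COSTS

The construction has four parts. We first evaluate semialgebraic functions with saturation gates. We then express splines with exponentially many knots exactly as saddle values of small quadratic games. These splines are combined to approximate a function of several variables together with its curvature. Finally the resulting game is put into the form (2).

Throughout, $m$ is a positive integer and $\mu=2^{-m}$. Objects may depend on $m$ unless they are called *fixed*, and $C$ denotes fixed constants that may change from line to line. A quantity is *moderate* if its magnitude is at most $2^{Cm}$. We write $\|f\|_{(j)}$ for the largest of the suprema of the derivatives of $f$ of orders $0,\dots,j-1$ and the Lipschitz constant of the derivative of order $j-1$.

We also use a standard sensitivity result. Let $f(z,y)$ have a $\Lambda$-Lipschitz gradient and be $\sigma$-strongly concave in $y$ on a closed convex set. Then $\max_yf(z,y)$ has gradient $f_z$, evaluated at the maximizer, with Lipschitz constant at most $\Lambda(1+\Lambda/\sigma)$. Likewise, the saddle value of a strictly convex-concave quadratic has a Lipschitz gradient in its parameters.

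### A. Saturation networks

Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$. A *network* has a fixed number of real registers, initialized as affine functions of its input, and performs $O(m)$ steps. Step $i$ computes a *gate* $g_i=\operatorname{sat}(s_i)$, where $s_i$ is affine in the registers. It then replaces the registers by affine functions of the registers and $g_i$. The coefficients are arbitrary.

On bounded signals, one step computes $[t]_+=\max\{t,0\}$ and hence $|t|$. One step also computes the indicator of $t\ge a$ if $t$ ranges over a finite set. For $b\in\{0,1\}$ and $|t|\le Z$ we have $bt=[t+2Zb-Z]_+-Zb$. A network can therefore multiply a signal by a bit, and it can produce the binary digits of a moderate nonnegative integer one at a time.

We call a function $f$ *digital* if

$$f(z)=F_0(\mu,z,i_1,\dots,i_l),\qquad i_j=\lfloor F_j(\mu,z,i_1,\dots,i_{j-1})\rfloor ,$$

where $l$ and the semialgebraic functions $F_j$ are fixed, and $f$ and the $i_j$ are moderate for moderate $z$. Sums, products and compositions of digital functions are digital.

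*Lemma 3:* If $f$ is digital, then a network computes $\lfloor f(i)\rfloor$ for all integers $i$ in any given moderate range.

*Proof:* It suffices to compute a moderate value $\lfloor F(\mu,i)\rfloor$, where $F$ is fixed and semialgebraic and $i$ is a vector of moderate integers. The condition $F(\mu,i)\ge t$ is a Boolean combination of sign conditions on fixed polynomials.

Keep in registers all monomials in a working copy of $(i,t)$, up to the degree of these polynomials. Adding $2^jb$ to one coordinate, where $b$ is a bit, changes the vector of monomials by $b$ times an affine function of that vector. This takes $O(1)$ steps. Start with every coordinate equal to $-2^{Cm}$, load $i$ digit by digit, and then find $\lfloor F\rfloor$ by bisection on $t$. Each test needs the signs of a fixed number of affine functions of the registers, and these range over finite sets. □

### B. Splines as saddle values

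*Definition 3:* A *saddle representation* of a function $S$ is an identity

$$S(t)=\min_u\max_\omega q(t,u,\omega)\quad\text{for all }t$$

with the following properties.

(i) The vectors $u,\omega$ have $O(m)$ components, each ranging over a compact interval.

(ii) The polynomial $q$ is quadratic, strictly convex in $u$ and strictly concave in $\omega$.

(iii) The components can be ordered so that $q$ is a sum of quadratic terms, each involving one component and a fixed number of registers. The registers are initialized affinely from $t$ and updated affinely after each component.

This property is preserved by affine substitutions for $t$, by positive scaling, by adding a quadratic, and by sums with a fixed number of terms. Define

$$H(s)=\max_{\omega\in[0,1]}(s\omega-\tfrac12\omega^2),\qquad \mathcal B(s,e)=H(s)-2H(s-e)+H(s-2e).$$

Since $H'=\operatorname{sat}$, the function $\mathcal B(\cdot,1)$ is the quadratic B-spline on $[0,3]$. For $e\in[0,1]$, direct evaluation gives

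$$\mathcal B(s,e)=0\ \text{ and }\ \nabla\mathcal B(s,e)=0\qquad\text{if }e=0\text{ or }s\notin(0,3). \tag{3}$$

The next proof enforces gates by quadratic penalties with rapidly decreasing weights, as in [18]. Such a simulation is normally approximate, and its errors can have large curvature, which would destroy concavity. Property (3) makes it exact.

*Lemma 4:* Let $I$ be a moderate power of 2, and let $a(i)$ be digital with nonnegative integer values. For either choice of sign,

$$S(t)=\pm\sum_{i=0}^{I-1}a(i)\,\mathcal B(t-4i,1)$$

has a saddle representation.

*Proof:* For $0\le i<I$, call $[4i,4i+3]$ *cell* $i$ and $[4i-\frac14,4i+\frac{13}4]$ *plateau* $i$. Call a gate *firm* if its argument lies outside $(-1,2)$.

We first describe a network with real input $t$. It clips a copy of $t$ to $[-1,4I]$. It then finds the distance $\Delta$ to the nearest cell centre by repeatedly folding the set of centres about its midpoint. The gate $o=\operatorname{sat}(7-4\Delta)$ equals 1 on the cells and 0 off the plateaus.

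Successive comparisons and subtractions applied to $t+\frac12$ give gates $i_j$ that equal the binary digits of $i$ on plateau $i$. The comparisons have margin $\frac14$ there, so their arguments can be scaled to make these gates firm. Lemma 3 then gives gates $a_j$ that equal the digits of $a(i)$ on plateau $i$. Each is followed by the gate $e_j=\operatorname{sat}(3a_j+3o-4)$.

Consider the following function of $t$ and the gate values:

$$E=\pm\sum_j2^j\mathcal B(s,e_j),\qquad s=t-4\sum_j2^ji_j .$$

On a cell, all gates $i_j,e_j$ are firm and $E=S(t)$. Off the cells, either $t$ lies on a plateau and $s\notin(0,3)$, or every $e_j$ is zero. By (3), in both cases $E=0=S(t)$ and the gradient of $E$ vanishes. Thus $E=S(t)$ for every $t$, and only firm gates can have nonzero partial derivatives.

Now replace each gate $g_i$ by a variable $u_i\in[0,1]$, so that $s_i$ becomes affine in $t,u_1,\dots,u_{i-1}$. With $\omega_i\in[0,1]$, set

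$$q=\sum_i\delta_i\big[(u_i-s_i)^2-(\omega_i-s_i)^2\big]+E .$$

In $E$, express each positive multiple of $H$ through its own maximizing variable, and each negative multiple through its own minimizing variable. Then $q$ is quadratic, strictly concave in the maximizing variables, and satisfies (i) and (iii).

The Hessian of $q$ in the minimizing variables introduced for $H$ is positive diagonal. Add the gate variables to this block in reverse order. The diagonal entry for $u_i$ is $2\delta_i$, while its coupling to the variables already added does not depend on $\delta_i$. Choosing the $\delta_i$ large in this order therefore gives (ii).

Eliminating every variable except the gate variables leaves the convex differentiable function

$$\sum_i\delta_i\big[(u_i-s_i)^2-\operatorname{dist}(s_i,[0,1])^2\big]+E .$$

At the true gate values $u=g$, each bracket vanishes together with its derivative in $s_i$. The derivative in $u_i$ is hence $2\delta_i(g_i-s_i)+\partial E/\partial u_i$. The first term has the sign required for a minimum over $[0,1]$, and has magnitude at least $2\delta_i$ at a firm gate. The second term is uniformly bounded, and vanishes unless the gate is firm. For large $\delta_i$, therefore, $g$ is the minimizer and the value is $S(t)$. □

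*Lemma 5:* Let $\psi:\mathbb R\to\mathbb R$ be digital and supported in a moderate interval, with $\|\psi\|_{(3)}$ moderate. For any fixed $C_1$ there is a function $\tilde\psi$ such that $\pm\tilde\psi$ have saddle representations and $\|\tilde\psi-\psi\|_{(2)}\le\mu^{C_1}$ on $\mathbb R$.

*Proof:* Let $\eta$ be a large fixed power of $\mu$, and put

$$\tilde\psi(t)=\sum_i\eta^3\lfloor\psi(\eta i)/\eta^3\rfloor\,\mathcal B(t/\eta-i,1).$$

The derivatives of a B-spline series are convex combinations of nearby difference quotients of its coefficients [19]. The error is therefore at most $C\eta(1+\|\psi\|_{(3)})$. Split the sum according to $i$ modulo 4 and the sign of the coefficient, and apply Lemma 4 to each part. □

### C. Functions of several variables

Let $h(c,\mu)$ be a fixed semialgebraic function that is infinitely differentiable on $\mathbb R^d\times(0,1)$ and convex in $c$. Let $\mathcal C\subset\mathbb R^d$ be a fixed cube centred at the origin.

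*Lemma 6:* There are a fixed $l$, symmetric compact intervals $Y_1,\dots,Y_l$, and a function $\Psi_l(c,y_1,\dots,y_l)$ with a saddle representation, such that the functions $\Psi_{j-1}=\max_{y_j\in Y_j}\Psi_j$ satisfy:

(i) for $j\ge1$, $\Psi_j$ is strongly concave in $y_j$, uniformly over all real values of its other arguments;

(ii) $\Psi_0$ is strongly concave on $\mathcal C$, and $|\Psi_0(c)+h(c,\mu)|\le C\mu$ there.

*Proof:* Put $f(c)=-h(c,\mu)-\mu\|c\|^2$. On a fixed larger cube, $\|f\|_{(3)}$ is a finite semialgebraic function of $\mu$. Such functions are $O(\mu^{-C})$ as $\mu\to0$ [20], so this norm is moderate. Let $\mathcal B_4$ be the quartic B-spline on $[0,5]$. As in Lemma 5, if $\eta$ is a large fixed power of $\mu$, then

$$f_\eta(c)=\sum_{i\in\mathbb Z^d}f(\eta i)\prod_{j=1}^d\mathcal B_4(c_j/\eta-i_j)$$

satisfies $\|f_\eta-f\|_{(2)}\le\mu/2$ on $\mathcal C$.

*Reduction to one variable.* We use a device from Kolmogorov's superposition theorem [21]. For each residue $\varrho$ modulo 6, let $\pi_\varrho(t)=\sum_{i\equiv\varrho}\mathcal B_4(t-i)$. Let $\sigma_\varrho$ be a three times continuously differentiable staircase that equals $i$ on $[i,i+5]$ for $i\equiv\varrho$, with translates of a fixed polynomial in the gaps.

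Encode the multi-indices $i$ for which $\eta i$ lies in the larger cube as distinct integers $\iota(i)$. The map $\iota$ can be taken affine, by using the shifted entries of $i$ as digits in base $2^{Cm}$. Choose a fixed, four times continuously differentiable piecewise polynomial $\theta$, supported in $[-\frac14,\frac14]$, with $\theta'(0)=1$. Put $F(t)=\sum_if(\eta i)\theta'(t-\iota(i))$.

At any point, at most one term of $f_\eta$ in each residue class is nonzero. Hence, on $\mathcal C$,

$$f_\eta(c)=\sum_{\varrho_1,\dots,\varrho_d}F\Big(\iota\big(\sigma_{\varrho_1}(c_1/\eta),\dots,\sigma_{\varrho_d}(c_d/\eta)\big)\Big)\prod_j\pi_{\varrho_j}(c_j/\eta).$$

Products can be formed from squares. Thus $f_\eta$ is an affine function $G_l$ of a fixed number of quantities

$$y_j=\varphi_j\big(\ell_j(c,y_1,\dots,y_{j-1})\big),\qquad j=1,\dots,l .$$

Here $\ell_j$ is affine with moderate coefficients, and $\varphi_j$ is one of $\pi_\varrho,\sigma_\varrho,F,t^2$. Each $\varphi_j$ is digital and has a digital antiderivative $\Phi_j$. For $F$, this follows by rounding $t$ and decoding $i$ with a fixed number of floors. The other functions, and their antiderivatives, are polynomials plus periodic piecewise polynomials.

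Let $Z_j=\mathcal C\times Y_1\times\dots\times Y_j$. Choose the $Y_j$ successively to be moderate and to contain the unit neighbourhood of $\varphi_j(\ell_j(Z_{j-1}))$. Multiply $\Phi_j$ by a piecewise polynomial cutoff equal to 1 near $\ell_j(Z_{j-1})$, and redefine $\varphi_j=\Phi_j'$. We may then assume that $\Phi_j$ has moderate support and that $\|\Phi_j\|_{(4)}$ is moderate.

Define $G_{j-1}(z)=G_j(z,\varphi_j(\ell_j(z)))$. Then $\|G_j\|_{(3)}$ is moderate on $Z_j$, and $G_0=f_\eta$ on $\mathcal C$.

*Substitution by maximization.* Starting from $\tilde G_l=G_l$, we define

$$\tilde G_{j-1}(z)=\max_{y\in Y_j}\big[\tilde G_j(z,y)+\chi_j(z,y)\big],$$

$$\chi_j(z,y)=-M\Big[y^2-\frac2\tau\big(\tilde\Phi(t+\tau y)-\tilde\Phi(t)\big)+\tilde\psi(t)\Big],\qquad t=\ell_j(z).$$

Here $\tilde\Phi$ and $\tilde\psi$ approximate $\Phi_j$ and $\varphi_j^2$ as in Lemma 5, and $1/M,\tau$ are fixed powers of $\mu$ that depend on $j$.

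We show by downward induction that $\|\tilde G_j-G_j\|_{(2)}$ on $Z_j$ can be made smaller than any fixed power $\epsilon$ of $\mu$, while $\nabla\tilde G_j$ has a moderate global Lipschitz constant. Suppose that this holds for $j$. Choose $M$ larger than that Lipschitz constant, then $\tau$, and then the accuracy in Lemma 5. We have

$$\frac{\Phi_j(t+\tau y)-\Phi_j(t)}\tau-y\varphi_j(t)=y\int_0^1\big(\varphi_j(t+s\tau y)-\varphi_j(t)\big)\,ds .$$

The choices can therefore ensure that $\tau\|\tilde\Phi\|_{(2)}\le\frac14$ and that

$$\tilde G_j+\chi_j=G_j+E-M\big(y-\varphi_j(t)\big)^2,\qquad \|E\|_{(2)}\le2\epsilon\ \text{ on }Z_j .$$

The first inequality bounds the curvature of $\chi_j$ in $y$ above by $-3M/2$ everywhere. Hence $\tilde G_j+\chi_j$ is $M/2$-strongly concave in $y$ for all real $z$, and $\nabla\tilde G_{j-1}$ has a moderate global Lipschitz constant.

For $z\in Z_{j-1}$ and $|e|\le1$, let $K(z,e)$ and $K_0(z,e)$ be the values of $G_j+E$ and $G_j$ at $y=\varphi_j(t)+e$. There is a moderate $\Lambda\ge1$, independent of $\epsilon$ and $M$, such that $\|K_0\|_{(3)}\le\Lambda$ and $\|K-K_0\|_{(2)}\le\Lambda\epsilon$.

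For $M\ge C\Lambda$, the maximizer solves $2Me=K_e(z,e)$ with $|e|<1$. Both $|e(z)|$ and its Lipschitz constant are then at most $C\Lambda/M$. Since

$$\tilde G_{j-1}=K(z,e)-Me^2,\qquad\nabla\tilde G_{j-1}=K_z(z,e),\qquad G_{j-1}=K_0(z,0),$$

we obtain $\|\tilde G_{j-1}-G_{j-1}\|_{(2)}\le C(\Lambda\epsilon+\Lambda^2/M)$. This completes the induction.

Finally put $\Psi_l=G_l+\sum_j\chi_j$. Then $\Psi_j=\tilde G_j+\chi_1+\dots+\chi_j$, which gives (i). We can arrange that $\|\Psi_0-f\|_{(2)}\le\mu$ on $\mathcal C$, and (ii) follows from $\nabla^2f\preceq-2\mu I$. □

### D. Conversion to a control problem

Define

$$V(\xi)=\max_{c\in\mathcal C}\big[\xi^Tc-h(c,\mu)\big]. \tag{4}$$

*Theorem 7:* Let $h$ and $\mathcal C$ be as in Section III-C. For every $m$ there are a stagewise convex-concave problem (2), an affine map $x(\xi)$ and a number $\bar J$ such that

$$|J_0^*(x(\xi))-\bar J-V(\xi)|\le C\mu(1+\|\xi\|^2)\quad\text{for all }\xi . \tag{5}$$

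The problem can be chosen to be of either of the following types:

(a) time-varying, with $n_u=1$, fixed $n_x,n_w$, and $N\le Cm$;

(b) time-invariant, with $n_x,n_u,n_w\le Cm$ and with any horizon $N\ge N_0$, where $N_0$ is fixed and the other data do not depend on $N$.

*Proof:* Write $y_0=c$, and let $q$ represent $\Psi_l$. By Lemma 6, the game

$$\max_{y_0}\cdots\max_{y_l}\min_u\max_\omega\ \big[\xi^Ty_0+q(y,u,\omega)\big] \tag{6}$$

has value within $C\mu$ of $V(\xi)$.

*Removal of affine terms.* Normalize all intervals to $[-1,1]$. Up to a constant, the objective becomes $q_2+\lambda^Ty+\ell(u,\omega)$, where $q_2$ is a quadratic form in $(\xi,y,u,\omega)$ and $\ell$ is linear. We generate the linear terms from a new state $\kappa$, in a way that preserves concavity for every value of $\kappa$.

Let $a_j=3+2(l-j)$. Introduce a minimizing variable $v_0\in[-1,1]$ and, for each scalar component $y^i$ of $y_j$, two minimizing variables $v_i^\pm\in[-a_j,a_j]$. These are played together with $u$. Replace the objective by the quadratic form

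$$\hat q=q_2+v_0\ell+K_*(v_0^2-2\kappa v_0)+\sum_{i,\pm}K_i^\pm v_i^\pm\big(v_i^\pm-2(\kappa\pm y^i)\big),$$

where $K_i^\pm>0$ and $2a_j(K_i^--K_i^+)=\lambda_i$. Since $\hat q$ is even, it suffices to consider $\kappa\ge0$. For large $K_*$, the form is strictly convex in $(u,v)$, and $v_0=1$ is optimal whenever $\kappa\ge2$.

Minimization over $v_i^\pm$ contributes a concave function of $y^i$. For $|y^i|\le1$, and up to terms in $\kappa$ alone, this function is

- $\lambda_iy^i$ if $\kappa\ge a_j+1$;
- $-(K_i^++K_i^-)(y^i)^2$ plus a term linear in $y^i$ if $\kappa\le a_j-1$.

We choose the weights for $y_l,y_{l-1},\dots,y_0$ in turn, so that the value of the game after move $y_j$ is strongly concave in $y_j$ on its box, uniformly over all real $\kappa,\xi,y_0,\dots,y_{j-1}$.

If $\kappa\ge a_j-1$, then $v_0=1$ and the linear terms of all later moves are reproduced exactly. As a function of $y_j$, the value is then $\Psi_j$ plus a concave function, and Lemma 6 applies.

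If $\kappa\le a_j-1$, the value contains the terms $-(K_i^++K_i^-)(y^i)^2$ for all components of $y_j$. By the sensitivity result and the choices already made, the rest has a Lipschitz gradient in $y_j$, with a constant independent of the weights still to be chosen. Large weights therefore give strong concavity.

The second argument also applies to the *relaxed games*, in which all constraints are removed from some move onwards, counting $(u,v,\omega)$ as the last move. In these games the $v_i^\pm$ are unconstrained, so the negative squares are always present. There are finitely many relaxed games, and we take the weights large enough for all of them.

At $\kappa=a_0+1$, the value of the constrained game is that of (6) plus a constant.

*Choice of weights.* Rescale $v$ so that its intervals are $[-1,1]$. For small $\rho>0$, the form

$$\Theta=\hat q+\mu\|\xi\|^2-\tfrac\rho2\|(u,v)\|^2+\tfrac{\gamma^2}2\big(\kappa^2+\|y\|^2+\|\omega\|^2\big)$$

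is positive definite on the subspace $(\kappa,y,\omega)=0$. It is therefore positive definite for large $\gamma$. Take $R=\rho I$. If the state costs add up to $\Theta$, then the total cost is

$$\hat q+\mu\|\xi\|^2+\tfrac12\gamma^2\kappa^2 . \tag{7}$$

*Type (a).* Play $y_0,\dots,y_l$ as disturbances at the first $l+1$ stages. Then play the components of $v$, followed by those of $(u,\omega)$ in the order of Definition 3, one per stage. Minimizing variables are controls and maximizing variables are disturbances. Unused components of $u_k,w_k$ do not enter the dynamics.

The order of play in the last phase does not affect its value, because $\hat q$ has a saddle point in $((u,v),\omega)$. Partial minimization and maximization preserve strong convexity-concavity, so these stages are also strictly concave in the disturbance.

Let $z_k$ be the move at stage $k$. By Definition 3(iii), $\Theta=\sum_k\theta_k(\zeta_k,z_k)$ for quadratic forms $\theta_k$. Here $\zeta_0=(\kappa,\xi)$, each $\zeta_{k+1}$ is linear in $(\zeta_k,z_k)$ and has bounded dimension, and $\zeta_N$ is empty. Choose coordinates so that every value of $\zeta_k$ is produced by some real history $(\zeta_0,z_0,\dots,z_{k-1})$.

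Let $\Pi_k(\zeta)$ be the infimum of $\sum_{j<k}\theta_j$ over the histories that produce $\zeta$. Completing these histories with zero moves and using $\Theta\ge0$ shows that $\Pi_k$ is finite. It is hence a quadratic form, with $\Pi_0=\Pi_N=0$.

Set $x_0=\zeta_0$ and $x_{k+1}=(\zeta_k,z_k)$, padded to a common dimension. Put $Q_0=0$, $P=Q_N$, and

$$\tfrac12\|x_{k+1}\|_{Q_{k+1}}^2=\theta_k(\zeta_k,z_k)+\Pi_k(\zeta_k)-\Pi_{k+1}(\zeta_{k+1})\ge0 .$$

The added terms telescope, so they change $J_k$ only by a function of $x_k$. The problem is thus stagewise convex-concave with total cost (7), and (5) holds for $x(\xi)=(a_0+1,\xi)$.

*Type (b).* Let the control be $(u,v)$ and the disturbance be $(y_0,\dots,y_l,\omega)$. The state consists of slots $0,\dots,l+2$, of which slot 0 has the dimension of $(\kappa,\xi)$. At every time step:

- slot 0 is set to zero;
- slot $j+1$ receives the old content of slot $j$ and the current $y_j$, for $0\le j\le l$;
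- slot $l+2$ receives the old content of slot $l+1$ and the current $(u,v,\omega)$.

Let $\frac12\|x\|_Q^2$ be $\Theta$ evaluated on the last slot. Each record passing through the slots plays one copy of the game with cost (7), and different records share no variables.

Without constraints, records that start from zero have value zero. The infinite horizon cost is therefore the sum of the unconstrained costs-to-go of the records currently present. This defines $P$, and $P\succeq0$ because the disturbance can be zero. With this terminal weight, records that are unfinished at time $N$ play relaxed games.

Each block of $w_k$ belongs to a different record, so $J_k$ is a sum of functions that are strictly concave in separate blocks. For $N\ge l+2$, the record initially in slot 0 makes all its moves under the constraints. Hence (5) holds when $x(\xi)$ has $(a_0+1,\xi)$ in slot 0 and zeros elsewhere. □

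## IV. A BOUND ON SEMIDEFINITE SIZE

This section gives a family of points and inequalities that no small linear matrix inequality (LMI) can reproduce accurately. There are two steps. We first choose a quartic form that is close to $\|z\|^4$ but is not a sum of squares. We then show that a small LMI would make it a limit of sums of squares. The existence of such forms is due to Blekherman [22], and we include a short proof.

*Lemma 8:* For some $n$ there is a symmetric 4-linear form $T$ on $\mathbb R^n$, of magnitude at most $1/81$ on unit vectors, such that $p(z)=\|z\|^4+T(z,z,z,z)$ is not a sum of squares.

*Proof:* Assign independent random signs to the 4-element subsets of $\{1,\dots,n\}$. Extend them to a symmetric tensor $\sigma_{ijkl}$ that vanishes on repeated indices. Its inner product with a given unit tensor exceeds $t$ in magnitude with probability at most $2e^{-t^2/48}$, by Hoeffding's inequality.

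Union bounds over nets of sizes $e^{O(n)}$ and $e^{O(n^2)}$ give an absolute constant $C_0$ and a choice of signs with two properties: the 4-linear form $\sigma$ is bounded by $C_0\sqrt n$ on unit vectors, and $|\sum\sigma_{ijkl}X_{ij}X_{kl}|\le C_0n\|X\|^2$ for all matrices $X$.

Let $\mathcal E$ be the linear functional that maps $z_iz_jz_kz_l$ to its standard Gaussian moment minus $\sigma_{ijkl}/(C_0n)$. For symmetric $X$,

$$\mathcal E(z^TXz)^2\ge(\operatorname{tr}X)^2+2\|X\|^2-\|X\|^2\ge0 .$$

With $T=\sigma/(81C_0\sqrt n)$, however,

$$\mathcal Ep=n(n+2)-\frac{n(n-1)(n-2)(n-3)}{81C_0^2n^{3/2}},$$

which is negative for large $n$. □

Fix this $p$, which is nonnegative. Identify polynomials of degree at most 4 in $(a,z)\in\mathbb R^{26}\times\mathbb R^n$ with their coefficient vectors in $\mathbb R^d$, and let $\nu(a,z)$ be the vector of monomials. For $L\in\mathbb R^{n\times26}$ and $b\in\mathbb R^n$, define $p_{L,b}\in\mathbb R^d$ by

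$$\nu(a,z)^Tp_{L,b}=p(z-La-b).$$

Call $(a,z)$ *admissible* if $\|a\|\le1$ and $\|z\|\le2$. Call $(L,b)$ admissible if $\|L\|,\|b\|\le1$.

The next proof ends with the Taylor expansion argument of [15], [16]. Averaging over the affine subspaces $z=La+b$ supplies the derivative bounds that make this argument quantitative.

*Lemma 9:* Let $\mathcal S\subset\mathbb R^d$ be a projection of the solution set of an LMI of order less than $r$, where $r\ge2$. Suppose that $\mathcal S$ contains $\nu(a,z)$ for all admissible $(a,z)$. Suppose also that, for some $\epsilon>0$, we have $\xi^Tp_{L,b}\ge-\epsilon$ for all $\xi\in\mathcal S$ and all admissible $(L,b)$. Then $\epsilon\ge r^{-C}$, where $C$ depends only on $p$.

*Proof:* Let $\rho>0$ be small, to be chosen below, and suppose that $\epsilon\le\tau:=r\rho^{13}\le1$.

*Factorization.* Restrict the LMI to the affine hull of its solutions and to the range of a solution of maximal rank, so that it is strictly feasible. By semidefinite duality, $\xi^Tp_{L,b}+\epsilon$ is a nonnegative constant plus the inner product of the LMI with a positive semidefinite matrix. As in [10], this gives matrices $X,Y\succeq0$ of order at most $r$ with

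$$\operatorname{tr}X(L,b)Y(a,z)=p(z-La-b)+\epsilon .$$

Keep only finite $\epsilon$-nets of the admissible parameters, and restrict to the span of the ranges of the matrices $Y$. Apply a congruence that maps a maximizer of the determinant over their convex hull to $I$, and apply the dual congruence to $X$ (cf. [23]). Optimality of the maximizer gives $\operatorname{tr}Y\le r$. Since $I$ lies in the convex hull, also $\operatorname{tr}X\le C$.

Extend $X,Y$ to all admissible parameters using nearest net points, and set $Y=0$ elsewhere. Let $Y_L(b)$ be the mean of $Y(a,La+b)$ over $\|a\|\le1$. Then

$$|\operatorname{tr}X(L,b)Y_L(b')-p(b'-b)|\le C\epsilon\quad\text{for }\|L\|,\|b\|,\|b'\|\le1 . \tag{8}$$

*Averaging.* The Fourier transform of $Y_L$ at $\omega$ is a constant multiple of $\hat Y(-L^T\omega,\omega)$. If $L$ is uniformly distributed in the unit ball, then $L^T\omega$ has density at most $C\|\omega\|^{-26}$. Plancherel's theorem gives

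$$\mathbb E_L\int\|\omega\|^{26}\|\hat Y_L(\omega)\|^2d\omega\le C\int\|Y\|^2\le Cr^2 .$$

We can therefore fix $L$ so that the weak derivatives of $Y_L$ of order 13 have $L^2$ norms at most $Cr$. The unit ball contains at least $\rho^{-n}/C$ disjoint cubes of side $\rho$. On one of them, say $b_0+\rho[0,1]^n$, these derivatives have mean square at most $Cr^2$.

The Bramble–Hilbert lemma [24] bounds the $L^2([0,1]^n)$ distance from a function to the polynomials of degree at most 12 by a constant times the $L^2$ norm of its derivatives of order 13. Thus $Y_L(b_0+\rho t)$ is within $C\tau$ in $L^2$ of a symmetric matrix polynomial of degree at most 12. Add $C'\tau I$ to this polynomial, with $C'$ a large constant, and call the result $\Pi(t)$. By Chebyshev's inequality, $\Pi(t)\succ0$ on at least half of the unit cube.

All norms on polynomials of degree at most 12 are equivalent. Hence the entries of $\Pi$ are at most $Cr$ in magnitude on the cube. For the same reason, if $t_0\in[0,1]^n$ and $X=X(L,b_0+\rho t_0)$, then (8) gives

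$$|\operatorname{tr}X\Pi(t_0+t)-\rho^4p(t)|\le C\tau\quad\text{for }\|t\|\le1 . \tag{9}$$

*A smooth factor.* For $i\ge j$, let $G_{ij}$ be the minor of $\Pi$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Put $G_{00}=1$. Where $\Pi\succ0$, its Cholesky factor $U$ has entries

$$U_{ij}=G_{ij}\big/\sqrt{G_{jj}G_{j-1,j-1}} .$$

These minors and all their partial derivatives form a family of at most $r^C$ polynomials of degree at most $12r$.

Let $G$ be a nonzero member of the family, and let $\Lambda>0$. On almost every line parallel to axis $i$, the inequality $|\partial_iG|\le\Lambda|G|$ can fail only within distance $12r/\Lambda$ of one of at most $12r$ complex roots. It therefore fails on a subset of the cube of measure at most $288r^2/\Lambda$.

Take $\Lambda=r^C$ large enough. There is then a point $t_0$ at which $\Pi(t_0)\succ0$ and all these inequalities hold. Consequently $|\partial^\beta G_{ij}(t_0)|\le\Lambda^{|\beta|}|G_{ij}(t_0)|$ for every multi-index $\beta$. Taylor's formula gives

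$$|G_{ij}(t_0+t)-G_{ij}(t_0)|\le\tfrac12|G_{ij}(t_0)|$$

for all complex $t$ with $\|t\|_1\le1/(3\Lambda)$. On this set $U(t_0+t)$ is holomorphic, and its entries have magnitude at most $3|U_{ij}(t_0)|\le C\sqrt r$.

Let $U_2(t)$ be its Taylor polynomial of degree 2. Cauchy's estimates give a number $\Lambda_1=r^C$, independent of $\rho$, such that

$$\|U(t_0+t)-U_2(t)\|\le\Lambda_1\|t\|^3\quad\text{for }\|t\|\le1/\Lambda_1 . \tag{10}$$

*Rescaling.* For $0<\delta\le1/\Lambda_1$, the polynomial

$$s(z)=\|X^{1/2}U_2(\delta z)\|^2/(\rho\delta)^4$$

is a sum of squares of degree at most 4. By (9) and (10), for $\|z\|\le1$,

$$\big|\sqrt{s(z)}-\sqrt{p(z)}\big|\le C\,\frac{\sqrt\tau+\Lambda_1\delta^3}{(\rho\delta)^2}.$$

With $\rho=\theta^6/(r\Lambda_1^4)$ and $\delta=\theta\rho^2/\Lambda_1$, the right-hand side equals $2C\theta$. The cone of sums of squares of degree at most 4 is closed and does not contain $p$. This is a contradiction for a sufficiently small $\theta$ depending only on $p$. Hence $\epsilon>r\rho^{13}\ge r^{-C}$. □

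## V. WORST-CASE EXAMPLE

To combine Theorem 7 with Lemma 9, we need a smooth convex semialgebraic function that approximately bounds the maximum of a quartic from above and is tight on the polynomials $-p_{L,b}$. The bound on $T$ in Lemma 8 provides one.

Fix a cube $\mathcal C$, centred at the origin, that contains $-p_{L,b}$ for all admissible $(L,b)$. Let $\mathcal M(\xi)$ be the moment matrix of $\xi\in\mathbb R^d$, so that $\mathcal M(\xi)\succeq0$ exactly when $\xi$ is nonnegative on squares of quadratic polynomials. For $\mathcal M(\xi)\succ0$, define

$$g(\xi,\mu)=\min_{L,b}\big[\xi^Tp_{L,b}+\mu(\|L\|^2+\|b\|^2)\big], \tag{11}$$

where $L,b$ are unconstrained, and let

$$h(c,\mu)=\max_{\mathcal M(\xi)\succ0}\big[\xi^Tc+g(\xi,\mu)-\mu\operatorname{tr}\mathcal M(\xi)^{-1}-\mu\|\xi\|^2\big]. \tag{12}$$

*Lemma 10:* The function $h$ satisfies the assumptions of Section III-C. For all $\xi\in\mathbb R^d$ and all admissible $(a,z)$ and $(L,b)$, the function $V$ in (4) satisfies

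$$V(\xi)\ge-\xi^Tp_{L,b}-2\mu,\qquad V(\nu(a,z))\le C\sqrt\mu . \tag{13}$$

*Proof:* Put $e=z-La-b$ and $e'=L'a+b'$. The second derivative of $p_{L,b}$ in the direction $(L',b')$ is the polynomial

$$4\|e\|^2\|e'\|^2+8(e^Te')^2+12\,T(e,e,e',e'). \tag{14}$$

The values of $e'$ lie in a subspace with an orthonormal basis $\{f_i\}$ of at most 27 vectors. In terms of the quadratic polynomial vectors $z_i=(f_i^Te')e$, the first and last terms of (14) add up to

$$4\sum_i\|z_i\|^2+12\sum_{i,j}T(z_i,z_j,f_i,f_j).$$

This quadratic form in the $z_i$ is positive semidefinite, because $\frac{12}{81}(\sum_i\|z_i\|)^2\le4\sum_i\|z_i\|^2$. Hence (14) is a sum of squares, and the objective in (11) is strongly convex. The implicit function theorem shows that $g$ is smooth. As a minimum of affine functions, it is concave in $\xi$.

The objective in (12) is thus smooth and strongly concave. Since $g\le\xi^Tp_{0,0}$, it tends to $-\infty$ at the boundary of its domain and at infinity. The implicit function theorem now shows that $h$ is smooth. It is convex in $c$ as a maximum of affine functions, and semialgebraic by the Tarski–Seidenberg theorem [20].

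For admissible $(L,b)$, (11) and (12) give $h(-p_{L,b},\mu)\le2\mu$. This proves the first bound in (13).

For the second, let $\xi_0$ be the vector of standard Gaussian moments, and use $\xi=\nu(a,z)+\sqrt\mu\,\xi_0$ in (12). Then $g(\xi,\mu)\ge0$ because $p\ge0$, and $\mathcal M(\xi)\succeq\sqrt\mu\,\mathcal M(\xi_0)$. Hence $h(c,\mu)\ge\nu(a,z)^Tc-C\sqrt\mu$ on $\mathcal C$. □

*Theorem 11:* There are constants $\alpha>0$, $n_0$ and $N_0$ with the following properties.

(a) For every sufficiently large $N$, there are a time-varying, stagewise convex-concave problem (2) with horizon $N$, $n_u=1$ and $n_x,n_w\le n_0$, and a box $\mathcal X$ of initial states, such that the following holds. Every formulation on $\mathcal X$ of a function within $2^{-N}$ of $J_0^*$ has size at least $2^{\alpha N}$.

(b) For every sufficiently large $\bar n$, there are time-invariant data with $n_x,n_u,n_w\le\bar n$, and a box $\mathcal X$, such that the following holds for every $N\ge N_0$. Problem (2) is stagewise convex-concave, and every formulation on $\mathcal X$ of a function within $2^{-\bar n}$ of $J_0^*$ has size at least $2^{\alpha\bar n}$.

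In particular, both bounds hold for exact formulations of $J_0^*$.

*Proof:* Apply Theorem 7 to the function (12). Let $\Xi$ be a fixed cube containing $\nu(a,z)$ for all admissible $(a,z)$, and let $\mathcal X$ be a box containing $x(\Xi)$.

Suppose that $\mathcal L$ is a formulation of size $r$ of a function within $\sqrt\mu$ of $J_0^*$ on $\mathcal X$. For a large fixed $C_1$, define

$$\mathcal S=\{\xi\in\Xi:\ \mathcal L(x(\xi),t,z)\succeq0\text{ for some }z\text{ and some }t\le\bar J+C_1\sqrt\mu\}.$$

This is a projection of the solution set of an LMI of order $r+2d+1$. By (5) and the second bound in (13), it contains $\nu(a,z)$ for all admissible $(a,z)$.

By (5), we also have $V\le C\sqrt\mu$ on $\mathcal S$. The first bound in (13) then gives $\xi^Tp_{L,b}\ge-C\sqrt\mu$ on $\mathcal S$ for all admissible $(L,b)$. Lemma 9 yields

$$C2^{-m/2}\ge(r+2d+2)^{-C},$$

so $r\ge2^{m/C}$ for large $m$.

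For (a), take $m=\lfloor N/C\rfloor$ and append idle stages with zero state weights to reach horizon $N$. For (b), take $m=\lfloor\bar n/C\rfloor$. In each case the stated tolerance is at most $\sqrt\mu$. □

*Remark 12:* By Remark 2, the bound in (a) is optimal up to the value of $\alpha$. Theorem 11 also implies that every policy parameterization whose cost is computed by a polynomial-size formulation misses the optimal cost on these examples, once they are large enough.

*Remark 13:* The result is asymptotic. The constant $n_0$ is very large, and the examples become badly conditioned as they grow. The theorem does not bound the running time of general algorithms. It also does not cover programs that return only the optimal input, or that cannot be put in the form of Definition 2.

## VI. CONCLUSIONS

Concavity in the whole disturbance sequence reduces input-constrained min-max control to a small QP. Stagewise concavity, as assumed in [8], does not, even when it holds at every state and semidefinite constraints are allowed. A formulation of the optimal cost that is affine in the state can require size exponential in the horizon for time-varying data of fixed dimensions, and exponential in the dimension for time-invariant data. The active set solver of [8] therefore cannot in general be replaced by one compact program of this kind.

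It remains open whether a single time-invariant plant can force exponential growth with the horizon. The smallest dimensions in which Theorem 11(a) holds are also unknown.

## REFERENCES

[1] H. Witsenhausen. A minimax control problem for sampled linear systems. *IEEE Trans. Automatic Control*, 13(1):5–21, 1968.

[2] P.O.M. Scokaert and D.Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automatic Control*, 43(8):1136–1142, 1998.

[3] E.C. Kerrigan and J.M. Maciejowski. Feedback min-max model predictive control using a single linear program: robust stability and the explicit solution. *Int. J. Robust Nonlinear Control*, 14:395–413, 2004.

[4] M.V. Kothare, V. Balakrishnan, and M. Morari. Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32(10):1361–1379, 1996.

[5] J. Löfberg. *Minimax approaches to robust model predictive control*. PhD thesis, Linköping University, 2003.

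[6] P.J. Goulart, E.C. Kerrigan, and J.M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4):523–533, 2006.

[7] D.Q. Mayne, S.V. Raković, R.B. Vinter, and E.C. Kerrigan. Characterization of the solution to a constrained $H_\infty$ optimal control problem. *Automatica*, 42:371–382, 2006.

[8] J. Buerger, M. Cannon, and B. Kouvaritakis. An active set solver for input-constrained robust receding horizon control. In *Proc. CDC-ECC*, pages 7931–7936, 2011.

[9] J. Buerger, M. Cannon, and B. Kouvaritakis. Active set solver for min-max robust control with state and input constraints. *Int. J. Robust Nonlinear Control*, 2016.

[10] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[11] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

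[12] P.K. Kothari and A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[14] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[15] C. Scheiderer. Spectrahedral shadows. *SIAM J. Applied Algebra and Geometry*, 2(1):26–44, 2018.

[16] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

[17] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[18] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proc. STOC*, 2024.

[19] C. de Boor. *A Practical Guide to Splines*. Springer, 2001.

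[20] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[21] A.N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

[22] G. Blekherman. Convex forms that are not sums of squares. arXiv:0910.0656, 2009.

[23] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[24] S.C. Brenner and L.R. Scott. *The Mathematical Theory of Finite Element Methods (3rd ed.)*. Springer, 2008.
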